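\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[table]{xcolor}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=blue!50!black,citecolor=green!40!black]{hyperref}
\usepackage[capitalise,nameinlink]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\LOCAL}{\mathsf{LOCAL}}
\newcommand{\SLOCAL}{\mathsf{SLOCAL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\wt}{\widetilde}
\allowdisplaybreaks

\title{Network Decomposition with $O(\log^2\Delta)$ Colors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that every $n$-vertex graph of maximum degree $\Delta$ has a network decomposition with $O(\log^2\Delta)$ colors and weak diameter $O(\log n)$. The standard constructions use $\Theta(\log n)$ or $\Theta(\Delta)$ colors. The exponent $2$ is optimal: for every large fixed $\Delta$, some graphs need $\Omega(\log^2\Delta/(\log\log\Delta)^3)$ colors even for weak diameter $n^{o(1)}$. In the $\LOCAL$ model, our decomposition can be computed in $O(\log^2 n)$ randomized rounds or $\wt O(\log^4 n)$ deterministic rounds, and the randomized construction becomes faster when more colors are allowed.

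There are two applications. First, every sequential algorithm of constant locality can be simulated in $O(\log^{3/2}n\cdot\log\Delta)$ randomized rounds. This is below the classical $O(\log^2 n)$ bound whenever $\log\Delta=o(\sqrt{\log n})$. Second, every $\chi$-colorable graph can be colored with $O(\chi\log^2\Delta)$ colors in $O(\log^2 n)$ randomized rounds. For bipartite graphs of large fixed degree, no $n^{o(1)}$-round algorithm can improve this number of colors by more than a factor of $O((\log\log\Delta)^3)$.

The construction starts from $O(\log n)$ independent low-diameter clusterings and repeatedly halves their number. Its main tool is a rule by which the vertices adjust the speeds of local clocks. The rule keeps neighboring clocks nearly synchronized, and it makes Azuma's inequality hold at all vertices at once with $\log\Delta$ in place of $\log n$.
\end{abstract}

\thispagestyle{empty}
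\newpage
\tableofcontents
\thispagestyle{empty}
\newpage
\pagenumbering{arabic}

\section{Introduction}

Our setting is the $\LOCAL$ model~\cite{Linial}. A simple graph $G=(V,E)$ with $n$ vertices and maximum degree at most $\Delta$ is both the input and the network. The vertices have distinct $O(\log n)$-bit identifiers and know $n$ and $\Delta$. They talk to their neighbors in synchronous rounds, with no limit on message size or local computation.

Our randomized algorithms use only private coins. An event holds \emph{with high probability} if it fails with probability at most $n^{-c}$, for a constant $c$ that can be made as large as desired. We assume $\Delta\geq3$. The graph $G^r$ joins distinct vertices at distance at most $r$ in $G$, and $\wt O(\cdot)$ hides factors polynomial in $\log\log n$.

\subsection{Network Decomposition}

The \emph{weak diameter} of a vertex set is the largest distance in $G$ between two of its members. A \emph{$(k,D)$-network decomposition} colors the vertices with $k$ colors so that every monochromatic connected component has weak diameter at most $D$. These components are called \emph{clusters}. The notion is due to Awerbuch, Goldberg, Luby, and Plotkin~\cite{AGLP}, and it is the main general-purpose tool of the $\LOCAL$ model. Algorithms that use it typically pay a factor of $k$, either in their running time or in the quality of their output.

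\paragraph{Logarithmically many colors.}
Linial and Saks~\cite{LS} proved that every graph has an $(O(\log n),O(\log n))$-network decomposition and gave a randomized distributed construction. Rozho\v{n} and Ghaffari~\cite{RG} found the first deterministic construction in polylogarithmic time, and Ghaffari and Grunau~\cite{GG} brought its complexity down to $\wt O(\log^2n)$. As a function of $n$, the number of colors cannot be improved by much: polylogarithmic diameter can require $\Omega(\log n/\log\log n)$ colors~\cite{LS}.

\paragraph{Dependence on the degree.}
A proper coloring is a $(\Delta+1,0)$-network decomposition. Clusters of bounded size save a constant factor and no more~\cite{ADOV,HST}. We are not aware of any earlier result that attains polylogarithmic diameter with $o(\Delta)$ colors, independently of $n$.

The usual way to replace $\log n$ by $\log\Delta$ is the Lov\'asz local lemma, but it does not apply here. A cluster of diameter $\log n$ can contain most of the graph, so a single random choice can affect polynomially many vertices. Nevertheless, we show that polylogarithmically many colors in $\Delta$ suffice.

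\begin{restatable}[Network decomposition]{theorem}{mainthm}
\label{thm:main}
There is a constant $C$ such that, for every integer $k\geq C\log^2\Delta$, a $(k,O(\log n))$-network decomposition can be computed with high probability in
\[
O\left(\log n+\frac{\log^2\Delta}{k}\cdot\log^2 n\right)
\]
rounds. An $(O(\log^2\Delta),O(\log n))$-network decomposition can thus be computed in $O(\log^2n)$ randomized rounds, and it can also be computed in $\wt O(\log^4n)$ deterministic rounds.
\end{restatable}

This uses $o(\log n)$ colors whenever $\log\Delta=o(\sqrt{\log n})$; see \Cref{tab:decomposition}. One might expect the right number of colors to be $\log\Delta$, but the square is necessary.

\begin{restatable}[Lower bound]{theorem}{lowerthm}
\label{thm:lower}
For every sufficiently large fixed $\Delta$, there is an integer $k=\Omega(\log^2\Delta/(\log\log\Delta)^3)$ for which the following statements hold as $n\to\infty$, with hidden constants depending on $\Delta$.
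\begin{enumerate}
\item In some $n$-vertex graph of maximum degree at most $\Delta$, every $(k,D)$-network decomposition has $D=\Omega(n^{1/(4k)})$.
\item Properly $k$-coloring $n$-vertex bipartite graphs of maximum degree at most $\Delta$ with high probability requires $\Omega(n^{1/(4k)})$ rounds.
\end{enumerate}
\end{restatable}

\begin{table}[ht!]
\centering
\caption{Network decompositions of general graphs. In the third row, all colors are sampled in parallel.}
\label{tab:decomposition}
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lllll}
\toprule
Colors & Weak diameter & Type & Rounds & Reference\\
\midrule
$\Delta+1$ & $0$ & Deterministic & $O(\Delta+\log^*n)$ & \cite{BEK}\\
$\lceil(\Delta+1)/3\rceil$ & Independent of $n$ & Existential & & \cite{HST}\\
$O(\log n)$ & $O(\log n)$ & Randomized & $O(\log n)$ & \cite{LS}\\
$O(\log n)$ & $O(\log n)$ & Deterministic & $\wt O(\log^2n)$ & \cite{GG}\\
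\midrule
\rowcolor{gray!15}
$O(\log^2\Delta)$ & $O(\log n)$ & Randomized & $O(\log^2n)$ & \Cref{thm:main}\\
\rowcolor{gray!15}
$O(\log^2\Delta)$ & $O(\log n)$ & Deterministic & $\wt O(\log^4n)$ & \Cref{thm:main}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Sequential Local Algorithms}

Greedy algorithms are captured by the $\SLOCAL$ model of Ghaffari, Kuhn, and Maus~\cite{GKM}. An algorithm of \emph{locality} $r$ visits the vertices in an arbitrary order. Each vertex, when visited, reads the current states within distance $r$ and then fixes its own state and output.

For constant $r$, there are two standard ways to simulate an arbitrary such algorithm. A proper coloring of $G^r$ gives $O(\Delta^r+\log^*n)$ rounds. The Linial--Saks decomposition gives $O(\log^2n)$ randomized rounds. The latter bound is the number of colors times the diameter, so computing the same decomposition faster cannot improve it. The tradeoff in \Cref{thm:main} does.

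\begin{restatable}[Sequential local algorithms]{theorem}{slocalthm}
\label{thm:slocal}
Every $\SLOCAL$ algorithm of constant locality can be simulated with high probability in $O(\log^{3/2}n\cdot\log\Delta)$ rounds of the $\LOCAL$ model.
\end{restatable}

This beats both standard simulations when, for example, $\log^2n\leq\Delta\leq2^{o(\sqrt{\log n})}$. As one consequence, a maximal independent set of a hypergraph with polylogarithmic rank and degree can be found in $\wt O(\log^{3/2}n)$ randomized rounds, where the usual network decomposition approach takes $O(\log^2n)$~\cite{KNPR}.

\subsection{Approximate Coloring}

How many colors does a fast distributed algorithm need on a graph of chromatic number $\chi$? Network decomposition gives $O(\chi\log n)$ colors in polylogarithmic time. Coiteux-Roy et al.~\cite{CR} showed that, for constants $\alpha$ and $\chi\geq2$ and with no restriction on the degree, $\alpha(\chi-1)+1$ colors cost $n^{1/\alpha}$ rounds up to polylogarithmic factors.

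In terms of $\Delta$ alone, the best bound we know of for polylogarithmic time on bipartite graphs is $O(\Delta/\log\Delta)$, which holds for all triangle-free graphs~\cite{PS}. We improve it exponentially.

\begin{restatable}[Approximate coloring]{theorem}{colorthm}
\label{thm:color}
Every $\chi$-colorable graph can be properly colored with $O(\chi\log^2\Delta)$ colors in $O(\log^2n)$ rounds with high probability, and in $\wt O(\log^4n)$ rounds deterministically.
\end{restatable}

Together with \Cref{thm:lower}, this shows that the number of colors achievable in polylogarithmic time on bipartite graphs of large fixed degree $\Delta$ is $(\log\Delta)^{2-o(1)}$.

\subsection{Our Technique: Local Clocks}

\paragraph{From introvert clustering to covers.}
Our starting point is the layered introvert decomposition of Chang and Dolatabadi~\cite{CD}. It partitions the edges into $O(\log n)$ layers of low-diameter clusters, and a vertex joins a cluster only if almost half of its remaining edges lie inside it. Consequently, each vertex has edges in only $O(\log\Delta)$ layers, however many layers there are. This suggests asking whether the degree also controls the number of colors in an ordinary network decomposition.

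The difficulty is that separating clusters requires control of \emph{all} neighbors of a vertex, while a single clustering cannot guarantee more than half of them~\cite{CD}. We therefore work with many clusterings at once and let each vertex miss a few of them.

\begin{definition}[Cover]
An \emph{$(\eps,k,D)$-cover} of $G$ is a sequence of sets $S_1,\ldots,S_k\subseteq V$ with two properties.
\begin{description}
\item[Low diameter.] Each connected component of each $G[S_i]$ has weak diameter at most $D$.
\item[High multiplicity.] Each vertex lies in at least $(1-\eps)k$ of the sets.
\end{description}
\end{definition}

\begin{restatable}[Small covers]{theorem}{coverthm}
\label{thm:cover}
For every constant $\eps\in(0,1)$, there is a constant $C_\eps$ such that, for every integer $k\geq C_\eps\log^2\Delta$, an $(\eps,k,O(\log n))$-cover can be computed with high probability in $O(\log n+k^{-1}\log^2\Delta\log^2n)$ rounds.
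\end{restatable}

Apply this to $G^2$ and extend each component by its neighbors in $G$. The result is a family of $O(\log^2\Delta)$ clusterings such that, in a $(1-\eps)$-fraction of them, any given vertex has its entire neighborhood in its own cluster.

\paragraph{Halving a cover.}
Independent sampling gives a cover with $O(\log n)$ sets. To shrink it, we arrange the sets in pairs. Each vertex keeps at most one set from each pair, and adjacent vertices never keep opposite members of a pair. The two sets of a pair can then be merged without enlarging any component. We need each vertex to keep almost half of its sets.

One shared coin per pair would serve a given vertex with probability $1-e^{-\Omega(k)}$, where $k$ is the number of pairs. This is not enough when $k\ll\log n$. Unlucky vertices must be able to draw new coins without falling out of agreement with their neighbors. We therefore replace each coin by a random walk. Every vertex follows the walk at a speed of its own choosing and finally takes the sign of its recent displacement. Neighbors with similar speeds obtain mostly the same signs.

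\paragraph{Concentration without a union bound.}
We choose the speeds in the following abstract setting, which has parameters $\tau,\delta>0$. In step $t=0,1,\ldots$, each vertex $v$ chooses a \emph{speed} $a_v(t)\in[0,1]$ based on the history so far, and then new randomness is revealed. We write $\Ex_t$ for expectation conditioned on the history before that randomness. The \emph{clock} of $v$ is
\[
T_v(t)=\tau\sum_{t'<t}a_v(t')^2 .
\]

\begin{definition}[Tests]
A \emph{test family} assigns to each vertex $v$ and each \emph{starting time} $w\in\{0,\delta,2\delta,\ldots\}$ a process $\Phi_{v,w}$ with $\Phi_{v,w}(0)=0$, whose value $\Phi_{v,w}(t)$ is known to $v$ before step $t$. However the speeds are chosen, the following conditions must hold.
\begin{description}
\item[No upward drift.] $\Ex_t\,\Phi_{v,w}(t+1)\leq\Phi_{v,w}(t)$.
\item[Small increments.] $|\Phi_{v,w}(t+1)-\Phi_{v,w}(t)|\leq\sqrt\tau\,a_v(t)$, and the increment is zero if $T_v(t)<w$.
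\end{description}
\end{definition}

At constant speed, Azuma's inequality and a union bound control the last clock unit of the tests only up to about $\sqrt{\log n}$. Adaptive speeds remove the dependence on $n$.

\begin{restatable}[Clock lemma]{lemma}{clocklemma}
\label{lem:clock}
There is a constant $C_*$ with the following property. Let $\delta\in(0,1]$, $\lambda\geq C_*\delta^{-2}\ln\Delta$, and $0<\tau\leq\delta^2/(C_*\lambda)$. For every test family, the speeds can be chosen with one communication round per step so that, after a fixed number $N=O(\tau^{-1}(1+\lambda^{-2}\log^2n))$ of steps, the following statements hold.
\begin{description}
\item[Progress.] $T_v(N)\geq1$ for every vertex $v$.
\item[Smoothness.] For every edge $\{u,v\}$ and every $t_0\leq N$,
\[
\tau\sum_{t_0\leq t<N}(a_u(t)-a_v(t))^2\leq\delta^2\Bigl(1+\tau\sum_{t_0\leq t<N}a_u(t)a_v(t)\Bigr).
\]
\item[Concentration.] With high probability, $\Phi_{v,w}(N)\leq28\sqrt\lambda$ for all $v$ and all $w\geq T_v(N)-1$.
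\end{description}
\end{restatable}

\paragraph{Why the degree enters.}
Each edge places a load on each of its endpoints. When the endpoints run at different speeds, the load moves toward the slower one and the product of the two loads grows. An overloaded vertex must speed up. This is a soft analogue of the trimming in~\cite{CD}, where a vertex leaves its cluster once too many of its neighbors have left. The product of the loads starts at $\Theta(\Delta^{-2})$ and stays bounded by a constant, which accounts for one factor of $\log\Delta$. The second factor arises because a vertex must agree with $\Delta$ neighbors at once, for which we take $\delta^{-2}=\Theta(\log\Delta)$.

\paragraph{Related ideas.}
Repeated halving and rounding by small random steps come from discrepancy theory~\cite{LSV,Bansal,LM}. Reading off signs with a safety margin is in the spirit of Karger, Motwani, and Sudan~\cite{KMS}. Letting neighbors stop at nearby times resembles Lipschitz percolation~\cite{DDGHS}. In the proof of \Cref{lem:clock}, the tests are combined as in the Shiryaev--Roberts procedure~\cite{Roberts}. The vertex weights in that proof form a Doob transform, whose use was suggested by the weighted slicing of Schoen and Yau~\cite{SY}. We need no result from these papers.

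\subsection{Roadmap}

\Cref{sec:slocal} derives the simulation of sequential local algorithms from \Cref{thm:main}. \Cref{sec:color} treats approximate coloring and proves the lower bound. \Cref{sec:construction} builds the decomposition from the clock lemma, and \Cref{sec:conclusion} lists open problems. The clock lemma is proved in \Cref{app:clock}.

\section{Sequential Local Algorithms}
\label{sec:slocal}

We balance the time to compute a decomposition against the time to use it.

\slocalthm*

\begin{proof}
If $\log\Delta>\sqrt{\log n}$, the classical $O(\log^2n)$-round simulation~\cite{LS,GKM} suffices. Otherwise, let $r$ be the locality. The graph $G^r$ has maximum degree $\Delta^{O(1)}$, and one round on $G^r$ costs $r$ rounds on $G$. Apply \Cref{thm:main} to $G^r$ with $k=\lceil C'\log\Delta\sqrt{\log n}\,\rceil$. This is allowed for a large constant $C'$, because $k\geq C'\log^2\Delta$. It takes $O(\log^{3/2}n\log\Delta)$ rounds.

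Order the vertices by color, and by identifier within each color. Distinct clusters of one color are more than $r$ apart in $G$, so they never read each other's states. Once the earlier colors are finished, each cluster can therefore collect its $r$-neighborhood and run its part of the sequential algorithm in $O(\log n)$ rounds. All colors together take $O(k\log n)=O(\log^{3/2}n\log\Delta)$ rounds.
\end{proof}

\section{Approximate Coloring}
\label{sec:color}

\subsection{The Coloring Algorithm}

\colorthm*

\begin{proof}
Compute the decomposition of \Cref{thm:main} with $k=O(\log^2\Delta)$ colors. In $O(\log n)$ further rounds, each cluster learns its induced subgraph and colors it optimally. Each vertex outputs the pair formed by its decomposition color and its color within its cluster. Adjacent vertices with the same first entry lie in the same cluster, so their second entries differ. At most $k\chi$ pairs occur.
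\end{proof}

\subsection{The Lower Bound}

As in~\cite{Linial,CR}, we use a graph that is locally bipartite but has large chromatic number. Ours is a lattice version of the Borsuk graph (see~\cite{Matousek}), in which concentration of measure keeps the degree small. A similar exponent $\sqrt d$ occurs in the small triangulations of projective spaces in~\cite{AAK}.

We use two classical results. The Lyusternik--Shnirelman theorem says that if $d$ closed sets cover a sphere centered at the origin of $\mathbb R^d$, then one of them contains an antipodal pair~\cite{Matousek}. McDiarmid's inequality concerns a function $f$ of $d$ independent variables, each of which can change $f$ by at most $1$. It says that $f\geq\Ex f+s$ and $f\leq\Ex f-s$ each have probability at most $e^{-2s^2/d}$~\cite{McD}.

\begin{lemma}
\label{lem:borsuk}
Let $d$ be sufficiently large, $m=\lceil\sqrt{2d\ln d}\,\rceil$, and $R\geq d$ an integer. There is a graph $H$ with at most $(7R)^d$ vertices, maximum degree at most $(2d+1)^m$, no odd cycle shorter than $2R/\sqrt m$, and chromatic number greater than $d$.
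\end{lemma}

\begin{proof}
The vertices are the points $y\in\mathbb Z^d$ with $R\leq\|y\|_2\leq3R$. Join $y$ and $y'$ if $y+y'$ belongs to $\{-1,0,1\}^d$ and has at most $m$ nonzero entries. The bounds on the size and the degree are immediate. If $y_0,\ldots,y_L=y_0$ is a closed walk of odd length, then $2y_0=\sum_{i<L}(-1)^i(y_i+y_{i+1})$. Hence $2R\leq L\sqrt m$. In particular, there are no loops.

Now color the vertices with $d$ colors, and let $A_j$ be the class of color $j$. For $x\in\mathbb R^d$ with $\|x\|_2=2R$, round each coordinate independently to one of the two adjacent integers, preserving its expectation. The resulting distribution $\mu_x$ is supported on vertices of $H$ within one unit cube. It depends continuously on $x$, and $\mu_{-x}(A)=\mu_x(-A)$ for every set $A$.

The closed sets $\{x:\mu_x(A_j)\geq1/d\}$ cover the sphere. So there are $x$ and $j$ for which both $A_j$ and $-A_j$ have $\mu_x$-measure at least $1/d$. Within the support of $\mu_x$, let $f$ be the Hamming distance to $A_j$. The lower tail in McDiarmid's inequality gives $\Ex f\leq\sqrt{(d/2)\ln d}$. The upper tail then gives a point of $-A_j$ with $f\leq2\sqrt{(d/2)\ln d}\leq m$. Thus there are $y,y'\in A_j$ such that $y$ and $-y'$ lie in one unit cube and differ in at most $m$ coordinates. They form a monochromatic edge.
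\end{proof}

\lowerthm*

\begin{proof}
Let $d$ be the largest even integer with $(2d+1)^m\leq\Delta$, where $m$ is as above, and let $k=d/2$. Then $k=\Omega(\log^2\Delta/(\log\log\Delta)^3)$. Take $H$ from \Cref{lem:borsuk} with $R=\lfloor n^{1/(2d)}/7\rfloor$. It has at most $\sqrt n$ vertices, and hence fewer than $n$ edges. Add isolated vertices to reach $n$ vertices. Every ball of radius $\rho=\lfloor R/\sqrt m\rfloor-1=\Omega(n^{1/(4k)})$ induces a bipartite graph, since otherwise it would contain an odd cycle of length at most $2\rho+1$.

In a $(k,\rho)$-network decomposition, each cluster would lie in such a ball. This would give a proper coloring of $H$ with $2k=d$ colors, which proves the first statement.

For the second, suppose that an algorithm takes at most $\rho-2$ rounds and fails with probability at most $1/n$ on bipartite inputs. Run it on $H$. The joint view of the endpoints of any edge also occurs in an $n$-vertex bipartite graph of maximum degree at most $\Delta$. So they fail to receive two distinct colors from $[k]$ with probability at most $1/n$. By a union bound over the edges, $H$ is $k$-colorable, a contradiction.
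\end{proof}

\section{Construction of the Decomposition}
\label{sec:construction}

This section proves \Cref{thm:cover,thm:main} from \Cref{lem:clock}. We use the following standard form of the clustering of Miller, Peng, and Xu~\cite{MPX}; see also~\cite{LS}.

\begin{theorem}[Low-diameter partition]
\label{thm:mpx}
For every $\eta\in(0,1)$, a random partition of $V$ into parts of weak diameter $O(\eta^{-1}\log n)$ can be computed in $O(\eta^{-1}\log n)$ rounds so that each vertex, with probability at least $1-\eta$, lies in the same part as all its neighbors.
\end{theorem}

\subsection{Halving a Cover}

We index $2k$ sets by $[k]\times\{-1,+1\}$, and each vertex holds the list of the sets that contain it.

\begin{lemma}[Halving]
\label{lem:halving}
There are constants $\eps_0,C_0>0$ with the following property. Let $0<\eps\leq\eps_0$ and $k\geq\eps^{-12}\ln^2\Delta$, and let each vertex $v$ hold a list $L(v)\subseteq[k]\times\{-1,+1\}$. In $O(\eps^{-18}\log^2\Delta\cdot(k+k^{-1}\log^2n))$ rounds, the vertices can compute sublists $L'(v)\subseteq L(v)$ with two properties.
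\begin{description}
\item[Consistency.] If $u$ and $v$ are equal or adjacent and $(i,s)\in L'(v)$, then $(i,-s)\notin L'(u)$.
\item[Small loss.] With high probability, $|L'(v)|\geq|L(v)|/2-C_0\eps k$ for every $v$.
\end{description}
\end{lemma}

\begin{proof}
All hidden constants in this proof are independent of $\eps$, $k$, and $\Delta$. Set
\[
\delta=\frac{\eps^3}{\sqrt{\ln\Delta}},\qquad
\theta=\frac{\ln\Delta}{\eps^4},\qquad
\lambda=\eps^5k,\qquad
\tau=\frac1{k\theta^2}.
\]
Then $\lambda\geq\eps^{-1}\delta^{-2}\ln\Delta$ and $\tau\lambda\leq\eps^7\delta^2$, so \Cref{lem:clock} applies if $\eps_0$ is small enough. Its number of steps $N$ is within the claimed round bound. We use its speeds for a test family defined below.

\paragraph{The algorithm.}
For each step $t$, independently, compute a partition by \Cref{thm:mpx} with $\eta=\delta^2$. Each part draws one of the $2k$ signed standard basis vectors of $\mathbb R^k$ uniformly at random. Let $\xi_v(t)$ be the vector drawn by the part of $v$. All this is prepared in parallel in $O(\delta^{-2}\log n)$ rounds, which is within the claimed bound. The partition and vectors of step $t$ are not used before that step, and they are its new randomness.

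For each starting time $w$, define the step length
\[
\alpha_{v,w}(t)=
\begin{cases}
\theta^{-1}a_v(t)\,(T_v(t)-w)&\text{if }w\leq T_v(t)\leq w+1,\\
0&\text{otherwise.}
\end{cases}
\]
Note that $0\leq\alpha_{v,w}(t)\leq\theta^{-1}a_v(t)=\sqrt{\tau k}\,a_v(t)$. For a neighbor $u$ and a starting time $w'$, define
\[
b_{v,w,u,w'}(t)=
\begin{cases}
(\alpha_{v,w}(t)-\alpha_{u,w'}(t))_+&\text{if $u$ and $v$ are in the same part in step $t$,}\\
\alpha_{v,w}(t)&\text{otherwise,}
\end{cases}
\]
where $y_+=\max\{y,0\}$. This is the portion of the step of $v$ that $u$ does not share. Using the speeds received from its neighbors, $v$ maintains
\begin{gather*}
x_{v,w}(t)=\sum_{t'<t}\alpha_{v,w}(t')\,\xi_v(t'),\qquad
z_{v,w,u,w'}(t)=\sum_{t'<t}b_{v,w,u,w'}(t')\,\xi_v(t'),\\
Q_{v,w,u,w'}(t)=\frac1k\sum_{t'<t}\Bigl((\alpha_{v,w}(t')-\alpha_{u,w'}(t'))_+^2+\delta^2\alpha_{v,w}(t')^2\Bigr).
\end{gather*}

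At the end, let $w_v$ be the least starting time that is at least $T_v(N)-1$. By the progress guarantee, $1-\delta<T_v(N)-w_v\leq1$. Write $x^v=x_{v,w_v}(N)$ and $z^{vu}=z_{v,w_v,u,w_u}(N)$. Vertex $v$ keeps $(i,s)\in L(v)$ if and only if
\[
s\,x^v_i>\eps\qquad\text{and}\qquad|z^{vu}_i|<\eps\quad\text{for all neighbors }u.
\]

\paragraph{Consistency.}
A vertex clearly cannot keep both signs of one index. For an edge $\{u,v\}$, the vector $x^v-z^{vu}$ is the sum of $\min\{\alpha_{v,w_v}(t),\alpha_{u,w_u}(t)\}\,\xi_v(t)$ over the steps in which $u$ and $v$ share a part. In these steps $\xi_v(t)=\xi_u(t)$, so $x^v-z^{vu}=x^u-z^{uv}$. If either endpoint keeps $(i,s)$, then coordinate $i$ of this common vector has sign $s$.

\paragraph{Neighbors take similar steps.}
Fix an edge $\{u,v\}$, and let $t_0$ be the first time with $T_v(t_0)\geq w_v$. We claim that
\begin{equation}
\label{eq:similar}
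|w_u-T_u(t_0)|\leq2\qquad\text{and}\qquad Q_{v,w_v,u,w_u}(N)\leq82\delta^2 .
\end{equation}
Write $\|f\|^2=\tau\sum_{t_0\leq t<N}f(t)^2$, so that $\|a_v\|\leq1$. Smoothness and Cauchy--Schwarz give $\|a_u-a_v\|^2\leq\delta^2(2+\|a_u-a_v\|)$, and hence $\|a_u-a_v\|\leq2\delta$. For every $t\geq t_0$, it follows that
\[
\bigl|(T_u(N)-T_u(t))-(T_v(N)-T_v(t))\bigr|\leq\|a_u-a_v\|\,\|a_u+a_v\|\leq6\delta .
\]
In particular, both $T_u(t_0)$ and $w_u$ lie in $[T_u(N)-2,T_u(N)]$, which is the first claim.

The same inequality shows that $\varphi_v(t)=(T_v(t)-w_v)_+$ and $\varphi_u(t)=(T_u(t)-w_u)_+$ differ by at most $7\delta$ for $t\geq t_0$. Both take values in $[0,1]$. Since steps before $t_0$ contribute nothing to $Q_{v,w_v,u,w_u}$,
\[
Q_{v,w_v,u,w_u}(N)\leq\|a_v\varphi_v-a_u\varphi_u\|^2+\delta^2\|a_v\|^2\leq(7\delta+2\delta)^2+\delta^2 .
\]

\paragraph{Testing the signs.}
We now define the test $\Phi_{v,w}$. Fix $v$ and $w$ and drop them from the subscripts. Let $t_0$ be the first time with $T_v(t_0)\geq w$.

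Choose a smooth function $g:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,2\eps]$, equals $1$ on $[3\eps,\infty)$, and has $j$th derivative $O(\eps^{-j})$ for $j\leq4$. For $i\in[k]$, let $L_i=\{s:(i,s)\in L(v)\}$, and put
\[
h_i(y)=1-\sum_{s\in L_i}g(sy)\in[0,1],\qquad H_i(y,\nu)=\Ex\,h_i(y+\sqrt\nu\,Z),
\]
where $Z$ is a standard Gaussian. The sum $k^{-1}\sum_t\alpha(t)^2$ is a lower Riemann sum for $\int y^2\,dy$ over a subinterval of $[0,1+\tau]$, with mesh at most $\tau$. Therefore the remaining variance
\[
\nu(t)=\frac{(1+\tau)^3}3-\frac1k\sum_{t'<t}\alpha(t')^2
\]
is nonnegative. If $w=w_v$, the Riemann sum is at least $(1-\delta-\tau)^3/3$, so $\nu(N)=O(\delta)$. Define
\[
A_i(t)=H_i(x_i(t),\nu(t))+\eps\,\nu(t).
\]

We check that $A_i$ is a supermartingale. Write $\alpha=\alpha(t)$, $y=x_i(t)$, and $f=H_i(\cdot,\nu(t+1))$. In step $t$, the coordinate $x_i$ moves by $\pm\alpha$ with probability $1/(2k)$ each. Also, $H_i(y,\nu(t))=\Ex f(y+\alpha Z/\sqrt k)$. Both displacements are symmetric and have variance $\alpha^2/k$. By Taylor's theorem, both $\Ex_tf(x_i(t+1))$ and $H_i(y,\nu(t))$ equal
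\[
f(y)+\frac{\alpha^2}{2k}f''(y)+O\left(\frac{\alpha^4}{\eps^4k}\right).
\]
Since $\alpha\leq\eps^4$, their difference is at most $\eps\alpha^2/k$, which is the decrease in $\eps\nu$.

Only one coordinate moves in each step. So $\sum_iA_i$ changes by $O(\alpha/\eps)$ through $x$ and by $O(\alpha^2/\eps^2)$ through $\nu$, for a total of $O(\alpha/\eps)$. Finally, $x(t_0)=0$ and $1/3\leq\nu(t_0)\leq1$ give
\begin{equation}
\label{eq:A-start}
A_i(t_0)\leq1-|L_i|/2+O(\eps).
\end{equation}

\paragraph{Testing the disagreements.}
Let $I$ be the set of pairs $(u,w')$ in which $u$ is a neighbor of $v$ and $w'$ is a starting time with $|w'-T_u(t_0)|\leq2$. This set is known at time $t_0$, and $|I|\leq5\Delta/\delta$. For $t\geq t_0$, define
\[
B_i(t)=\frac1{\theta\eps}\ln\Bigl(1+\sum_{(u,w')\in I}\cosh\bigl(\theta\,z_{u,w'}(t)_i\bigr)\,e^{-\theta^2Q_{u,w'}(t)}\Bigr).
\]
Condition on the partition of step $t$, and write $b=b_{u,w'}(t)$. Since $\theta b\leq1$, the hyperbolic cosine is multiplied in expectation by
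\[
1+\frac{\cosh(\theta b)-1}k\leq1+\frac{\theta^2b^2}k .
\]
The partition separates $u$ from $v$ with probability at most $\delta^2$, so $\Ex_t\,b^2/k$ is at most the increase in $Q_{u,w'}$. Thus every summand is a supermartingale. By concavity of the logarithm, so is $B_i$.

In one step, $\sum_iB_i$ changes by at most $\alpha/\eps$ through the moving coordinate, and by at most $2\theta\alpha^2/\eps\leq2\alpha/\eps$ through the values $Q_{u,w'}$. Initially,
\begin{equation}
\label{eq:B-start}
B_i(t_0)\leq\frac{\ln(6\Delta/\delta)}{\theta\eps}=O(\eps).
\end{equation}

\paragraph{How many indices survive?}
Set $\Phi_{v,w}(t)=0$ for $t\leq t_0$, and afterward set
\[
\Phi_{v,w}(t)=\frac{c\,\eps}{\sqrt k}\sum_{i=1}^k\bigl(A_i(t)+B_i(t)-A_i(t_0)-B_i(t_0)\bigr).
\]
Because $\alpha(t)\leq\sqrt{\tau k}\,a_v(t)$, this is a test family for a small absolute constant $c>0$. We apply the concentration guarantee with $w=w_v$ and use \eqref{eq:A-start} and \eqref{eq:B-start}. With high probability, every vertex satisfies
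\begin{equation}
\label{eq:total}
\sum_{i=1}^k\bigl(A_i(N)+B_i(N)\bigr)\leq k-\frac{|L(v)|}2+O(\eps k)+O\Bigl(\frac{\sqrt{k\lambda}}\eps\Bigr)=k-\frac{|L(v)|}2+O(\eps k).
\end{equation}

Suppose that $v$ keeps neither sign of index $i$. There are two possible reasons.
\begin{itemize}
\item We have $s\,x_i^v\leq\eps$ for all $s\in L_i$. Then $h_i=1$ within distance $\eps$ of $x_i^v$, and Chebyshev's inequality gives $A_i(N)\geq1-\nu(N)/\eps^2\geq1-O(\eps)$.
\item Some neighbor $u$ has $|z_i^{vu}|\geq\eps$. By \eqref{eq:similar}, the pair $(u,w_u)$ belongs to $I$, and
\[
B_i(N)\geq\frac{\theta\eps-\ln2-82\theta^2\delta^2}{\theta\eps}\geq1-O(\eps).
\]
\end{itemize}
All terms on the left of \eqref{eq:total} are nonnegative. Hence at most $k-|L(v)|/2+O(\eps k)$ indices are lost, as required.
\end{proof}

\subsection{Constructing the Cover and the Decomposition}

\coverthm*

\begin{proof}
Let $k_j=2^jk$. Let $m\geq0$ be the least integer with $k_m\geq C_1\ln n$, for a large constant $C_1=C_1(\eps)$. Run \Cref{thm:mpx} with $\eta=\eps/4$ independently $k_m$ times in parallel. From each partition, take the set of vertices that share a part with all their neighbors. Each component of such a set lies within one part. By Chernoff's bound, these sets form an $(\eps/2,k_m,D)$-cover with high probability, where $D=O(\log n)$. This takes $O(\log n)$ rounds.

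For $j=m-1,\ldots,0$, index the current $k_{j+1}$ sets by $[k_j]\times\{-1,+1\}$, and apply \Cref{lem:halving} with accuracy $\eps_j=c\,\eps\,2^{-j/20}$. Here $c$ is a constant small enough that $c\leq\eps_0$ (the constant of \Cref{lem:halving}) and $C_0\sum_j\eps_j\leq\eps/2$. The hypothesis $k_j\geq\eps_j^{-12}\ln^2\Delta$ holds if $C_\eps$ is large enough. The $i$th new set consists of the vertices that keep $(i,+1)$ or $(i,-1)$.

By consistency, all vertices in a component of a new set keep the same sign. That component is therefore contained in a component of one old set, and its weak diameter is at most $D$. The fraction of sets that contain a given vertex falls by at most $C_0\eps_j$. After all stages, we have an $(\eps,k,D)$-cover with high probability.

For $j<m$ we have $k_j=O(\log n)$, so stage $j$ takes
\[
O\bigl(\eps_j^{-18}k_j^{-1}\log^2\Delta\log^2n\bigr)=O\bigl(2^{-j/10}k^{-1}\log^2\Delta\log^2n\bigr)
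\]
rounds. Summing over $j$ completes the proof.
\end{proof}

\mainthm*

\begin{proof}
Apply \Cref{thm:cover} with $\eps=1/2$, and color each vertex with the index of the first set that contains it. Each monochromatic component lies within a component of the corresponding set. This proves the randomized bounds.

For the deterministic bound, we use the following general derandomization~\cite{GHK,RG}, with the decomposition of~\cite{GG}. Suppose that a problem has a $T$-round randomized algorithm that fails with probability less than $1/n$, and that its solutions can be checked deterministically in $T$ rounds. Then it has a deterministic algorithm with $T\cdot\wt O(\log^2n)$ rounds. A $(k,O(\log n))$-network decomposition can be checked in $O(\log n)$ rounds, so we may take $T=O(\log^2n)$.
\end{proof}

\section{Conclusions and Open Problems}
\label{sec:conclusion}

As a function of the maximum degree, the number of colors needed for a network decomposition of logarithmic weak diameter is $\log^2\Delta$, up to a factor of $O((\log\log\Delta)^3)$. We do not know whether that factor can be removed from the lower bound.

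Our clusters are subsets of the initial clusters, so short paths between their vertices may leave them. Do $O(\log^2\Delta)$ colors suffice for logarithmic strong diameter? Can the construction be carried out with small messages?

The exponent $3/2$ in \Cref{thm:slocal} comes from the time needed to compute the decomposition. Once an $(O(\log^2\Delta),O(\log n))$-network decomposition of the appropriate power of $G$ is available, each simulation takes only $O(\log^2\Delta\log n)$ rounds. Can the decomposition be found equally fast? It would also be interesting to close the gap between our randomized and deterministic bounds.

\section*{AI Disclosure}
This paper, including its proofs, was produced by an AI system. It has not been independently refereed.

\appendix
\crefalias{section}{appendix}
\crefalias{subsection}{appendix}

\section{Proof of the Clock Lemma}
\label{app:clock}

\clocklemma*

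\subsection{High-Level Overview}

Each vertex combines its tests into one number, its \emph{alarm}. A large alarm tends to decrease while the clock runs. The vertex also carries a \emph{load} from its incident edges. Alarm and load together determine its \emph{pressure}, and the vertex runs only while its pressure exceeds $1$.

We track a weighted sum of the excess pressures. Load moves from high pressure to low pressure, which lowers this sum by convexity. That gain pays for the differences between neighboring speeds. A vertex slows down as its pressure approaches $1$, so its own random fluctuations never carry it across that threshold. Finally, we relax all alarms and loads very slowly, which makes the sum decay geometrically. The weights are at least $1$, so once the sum is below $1$, every vertex has small pressure.

Throughout, we set
\[
K=10^6,\qquad C_*=2000K,\qquad\kappa=8K/\delta^2,\qquad\sigma=\lambda\tau .
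\]
The hypotheses imply
\begin{equation}
\label{eq:parameters}
\kappa\geq K,\qquad\lambda\geq\kappa\ln\Delta\geq\kappa,\qquad\kappa\sigma\leq1/250,\qquad\lambda\delta\geq1 .
\end{equation}

\subsection{Combining the Tests}

Define
\[
M_{v,w}(t)=\exp\Bigl(\sqrt\lambda\,\Phi_{v,w}(t)-\frac\sigma2\sum_{t'<t:\ T_v(t')\geq w}a_v(t')^2\Bigr),
\qquad
U_v(t)=\sum_we^{-24\lambda|T_v(t)-w|}M_{v,w}(t).
\]
We call $U_v$ the alarm of $v$. Each $M_{v,w}$ is a supermartingale, because $\Ex\,e^X\leq e^{b^2/2}$ whenever $\Ex X\leq0$ and $|X|\leq b$.

\begin{lemma}[Alarms]
\label{lem:alarm}
We have $U_v(0)\leq2$. In each step, writing $a=a_v(t)$,
\[
\Ex_t\,U_v(t+1)\leq U_v(t)+12\sigma a^2(10-U_v(t))
\qquad\text{and}\qquad
U_v(t+1)\geq e^{-a/4}U_v(t).
\]
\end{lemma}

\begin{proof}
Since $\lambda\delta\geq1$, a geometric series gives $U_v(0)\leq2$. Put $y=24\sigma a^2$. The terms with $w>T_v(t)$ have $M_{v,w}(t)=M_{v,w}(t+1)=1$. Their sum $U^+$ is at most $2$, and it grows by a factor of at most $e^y\leq1+2y$. The coefficient of every other term is multiplied by $e^{-y}\leq1-y/2$. Hence
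\[
\Ex_t\,U_v(t+1)\leq(1-y/2)U_v(t)+\tfrac52yU^+\leq U_v(t)+\tfrac y2(10-U_v(t)).
\]
For the last claim, the logarithm of each term falls by at most $y+\sqrt\sigma\,a+\sigma a^2/2\leq a/4$.
\end{proof}

\subsection{The Speed Rule}

For the first $\lceil1/\tau\rceil$ steps, all speeds equal $1$. This gives the progress guarantee, and \Cref{lem:alarm} shows that $\Ex\,U_v\leq10$ at the end of these steps. We then run
\[
N'=\bigl\lceil\tau^{-1}(1+C_2^2\lambda^{-2}\ln^2n)\bigr\rceil
\]
\emph{controlled} steps, where the constant $C_2$ determines the failure probability. Put $\zeta=\lambda/N'$, so that $\zeta\leq\sigma$.

The state consists of a weight $\psi_v$ for each vertex, a number $q_e$ for each edge, and a common factor $p$. Initially $\psi_v=1$, $q_e=0$, and $p=1$. For an edge $e=\{u,v\}$, define
\[
P_{vu}=\frac{p^{1/\kappa}e^{q_e}}{K\Delta}\cdot\frac{\psi_u}{\psi_v}.
\]
The load $r_v$, the scaled alarm $W_v$, the pressure $Y_v$, and the speed $a_v$ are
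\[
r_v=\sum_{u:\{u,v\}\in E}P_{vu},\qquad
W_v=1+pU_v,\qquad
Y_v=\max\{1,W_ve^{\kappa(r_v-1)}\},\qquad
a_v=\min\{1,\ln Y_v\}.
\]
Call $e$ \emph{heavy} if $q_e>0$. Write $\nabla_e=|a_u-a_v|$. Let $\gamma_e=(K\sigma/\kappa)\,a_ua_v$ if $e$ is heavy, and $\gamma_e=0$ otherwise. A controlled step makes the updates
\[
\psi_v\leftarrow e^{\sigma a_v}\psi_v,\qquad
q_e\leftarrow q_e+\frac\sigma8\nabla_e^2-\gamma_e,\qquad
p\leftarrow e^{-\zeta}p .
\]
Each vertex only needs to send its speed to its neighbors, so a step takes one round.

\paragraph{Notation for one step.}
A prime marks a value after the step. For $P$, $r$, and $W$, a tilde marks the value after $U$, $\psi$, and $q$ have been updated but before $p$ has. Thus $\wt P_{vu}=P_{vu}e^{d_{vu}}$, where
\[
d_{vu}=\sigma(a_u-a_v)+\frac\sigma8\nabla_e^2-\gamma_e .
\]
Since $0\leq\gamma_e\leq\sigma a_ua_v$, we have
\begin{equation}
\label{eq:d}
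-2\sigma a_v\leq d_{vu}\leq2\sigma
\qquad\text{and}\qquad
d_{vu}^2\leq3\sigma^2\nabla_e^2+2\sigma\gamma_e .
\end{equation}
We also define
\[
F_v=e^{\kappa(\wt r_v-r_v)}\qquad\text{and}\qquad\wt Y_v=Y_vF_v\wt W_v/W_v .
\]
The factor $F_v$ is determined before the randomness of the step is revealed.

\begin{lemma}[Bounded loads]
\label{lem:load}
At all times, $r_v\leq1+2/\kappa\leq2$.
\end{lemma}

\begin{proof}
Initially $r_v\leq1/K$, and in every step $r'_v\leq\wt r_v$. If $a_v=1$, then every $d_{vu}$ is nonpositive, so $\wt r_v\leq r_v$. If $a_v<1$, then $W_v\geq1$ gives $r_v<1+1/\kappa$. In this case $\wt r_v\leq e^{2\sigma}r_v\leq1+2/\kappa$ by \eqref{eq:parameters}.
\end{proof}

\begin{lemma}[Effect of relaxation]
\label{lem:relax}
In every controlled step, $Y_v'-1\leq\wt Y_v-1-\frac18\min\{a_v,\zeta\}$.
\end{lemma}

\begin{proof}
By \eqref{eq:d} and \Cref{lem:load}, we have $\ln F_v\geq-4\kappa\sigma a_v\geq-a_v/4$. By \Cref{lem:alarm}, we have $\wt W_v\geq e^{-a_v/4}W_v$. Since $\ln Y_v\geq a_v$, it follows that $\wt Y_v-1\geq a_v/2$. This settles the case $Y'_v=1$.

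Suppose that $Y_v'>1$. Then $\wt Y_v\geq\wt W_ve^{\kappa(\wt r_v-1)}>1$, so $\wt W_v\geq2$ or $\wt r_v\geq1/2$. In the first case,
\[
W_v'=1+e^{-\zeta}(\wt W_v-1)\leq e^{-\zeta/4}\wt W_v .
\]
In the second case, $\kappa(\wt r_v-r_v')=\kappa\wt r_v(1-e^{-\zeta/\kappa})\geq\zeta/4$. In both cases, $Y_v'\leq e^{-\zeta/4}\wt Y_v\leq\wt Y_v-\zeta/8$.
\end{proof}

\subsection{The Potential Decreases}

Define the potential $\Psi=\sum_v\psi_v^2(Y_v-1)$.

\begin{lemma}[One step]
\label{lem:step}
In every controlled step, $\Ex_t\,\Psi'\leq\bigl(1-\frac14\sqrt{\sigma\zeta}\bigr)\Psi$.
\end{lemma}

\begin{proof}
Call $v$ \emph{quiet} if $W_v<22$. By \Cref{lem:alarm} and $p\leq1$,
\[
\Ex_t\,\wt W_v\leq W_v+12\sigma a_v^2(11-W_v)\leq\omega_vW_v,
\qquad\text{where}\quad
\omega_v=
\begin{cases}
1+120\sigma a_v^2&\text{if $v$ is quiet,}\\
1-6\sigma a_v^2&\text{otherwise.}
\end{cases}
\]
Put $m_v=e^{2\sigma a_v}\omega_v$, so that $|m_v-1|\leq130\sigma a_v$ and $0<m_v\leq2$. The step multiplies $\psi_v^2$ by $e^{2\sigma a_v}$, and
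\begin{equation}
\label{eq:split}
\Ex_t\bigl[e^{2\sigma a_v}(\wt Y_v-1)\bigr]\leq Y_vm_v(F_v-1)+e^{2\sigma a_v}(Y_v\omega_v-1).
\end{equation}
We bound the two terms on the right separately. For $e=\{u,v\}$, the number
\[
c_e=\psi_v^2P_{vu}=\psi_u^2P_{uv}
\]
is the same for both endpoints. Let
\[
J=\sum_ec_e\nabla_e^2+2\sum_{e=\{u,v\}\text{ heavy}}c_ea_ua_v
\qquad\text{and}\qquad
\Gamma=\sum_v\psi_v^2a_v^2Y_v .
\]

\paragraph{The movement of load.}
The numbers $P_{vu}/2$ sum over $u$ to at most $1$. By Jensen's inequality,
\[
F_v-1\leq\sum_u\frac{P_{vu}}2\Bigl(\exp\bigl(2\kappa(e^{d_{vu}}-1)\bigr)-1\Bigr)\leq\kappa\sum_uP_{vu}\bigl(d_{vu}+4\kappa d_{vu}^2\bigr).
\]
The second inequality applies $e^y\leq1+y+y^2$ twice, which is valid since $\kappa|d_{vu}|\leq1/125$. Next, the inequality of arithmetic and geometric means gives
\[
(m_v-1)d_{vu}\leq130\sigma a_v|d_{vu}|\leq\kappa d_{vu}^2+(65\sigma a_v)^2/\kappa .
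\]
We have $r_v(65\sigma a_v)^2\leq\sigma a_v^2$, and \eqref{eq:parameters} and \eqref{eq:d} give $9\kappa d_{vu}^2\leq\frac\sigma8\nabla_e^2+\frac12\gamma_e$. Therefore
\begin{align*}
m_v(F_v-1)
&\leq\sigma a_v^2+\kappa\sum_uP_{vu}\bigl(d_{vu}+9\kappa d_{vu}^2\bigr)\\
&\leq\sigma a_v^2+\kappa\sum_uP_{vu}\Bigl(\sigma(a_u-a_v)+\frac\sigma4\nabla_e^2-\frac{\gamma_e}2\Bigr).
\end{align*}
Multiply by $\psi_v^2Y_v$ and sum over $v$. An edge $e=\{u,v\}$ with $a_v\geq a_u$ contributes
\[
\kappa c_e\Bigl(-\sigma\nabla_e(Y_v-Y_u)+\Bigl(\frac\sigma4\nabla_e^2-\frac{\gamma_e}2\Bigr)(Y_u+Y_v)\Bigr).
\]
If $\nabla_e>0$, then $a_u<1$, so $Y_u=e^{a_u}$, while $Y_v\geq e^{a_v}$. Since $\nabla_e\leq1$, this gives
\[
Y_v-Y_u\geq\tanh(\nabla_e/2)\,(Y_u+Y_v)\geq0.45\,\nabla_e(Y_u+Y_v).
\]
As $Y_u+Y_v\geq2$, every edge contributes at most $-\kappa c_e(0.4\sigma\nabla_e^2+\gamma_e)$. Using $\kappa\geq K$ and the definition of $\gamma_e$, we obtain
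\begin{equation}
\label{eq:transport}
\sum_v\psi_v^2Y_vm_v(F_v-1)\leq\sigma\Gamma-0.4K\sigma J .
\end{equation}

\paragraph{The alarms and the weights.}
We have $Y_v-1\leq a_vY_v$ and $e^{2\sigma a_v}-1\leq3\sigma a_v$. So the growth of the weight costs at most $3\sigma a_v^2Y_v$, and
\[
e^{2\sigma a_v}(Y_v\omega_v-1)\leq(Y_v-1)-3\sigma a_v^2Y_v+130\sigma a_v^2Y_v\cdot\mathbf 1[v\text{ is quiet}].
\]
A quiet vertex has $Y_v\leq22e^2<163$ by \Cref{lem:load}. If it also has $a_v>0$, then $r_v>1-(\ln22)/\kappa\geq1/2$. Hence the last term is at most $5\cdot10^4\,\sigma r_va_v^2$.

An edge that is not heavy has $c_e\leq\psi_u\psi_v/(K\Delta)$. It follows that
\[
\sum_v\psi_v^2r_va_v^2=\sum_{e=\{u,v\}}c_e(\nabla_e^2+2a_ua_v)
\leq J+\frac1{K\Delta}\sum_{\{u,v\}\in E}(\psi_u^2a_u^2+\psi_v^2a_v^2)\leq J+\frac\Gamma K .
\]
Consequently,
\begin{equation}
\label{eq:local}
\sum_v\psi_v^2e^{2\sigma a_v}(Y_v\omega_v-1)\leq\Psi-2.95\,\sigma\Gamma+5\cdot10^4\,\sigma J .
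\end{equation}

\paragraph{Putting the estimates together.}
The total coefficient of $J$ in \eqref{eq:transport} and \eqref{eq:local} is negative. Combining these with \eqref{eq:split}, \Cref{lem:relax}, and $\psi_v'\geq\psi_v$ gives
\[
\Ex_t\,\Psi'\leq\Psi-\sum_v\psi_v^2\Bigl(\sigma a_v^2Y_v+\frac18\min\{a_v,\zeta\}\Bigr).
\]
It remains to show that the expression in parentheses is at least $\frac14\sqrt{\sigma\zeta}\,(Y_v-1)$. If $a_v=1$, this follows from $\zeta\leq\sigma$. Otherwise $Y_v-1=e^{a_v}-1\leq2a_v$. If $a_v\leq\zeta$, the term $a_v/8$ suffices. If $a_v>\zeta$, then $\sigma a_v^2+\zeta/8\geq a_v\sqrt{\sigma\zeta/2}$ suffices.
\end{proof}

\subsection{Completing the Proof}

\begin{proof}[Proof of \Cref{lem:clock}]
The total number of steps is $N=\lceil1/\tau\rceil+N'$, as claimed, and progress was established above.

\paragraph{Smoothness.}
Fix an edge $e=\{u,v\}$. The number $q_e$ decreases only when it is positive, and then by at most $\sigma$, so $q_e\geq-1$. By \Cref{lem:load},
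\[
\Bigl(\frac{p^{1/\kappa}e^{q_e}}{K\Delta}\Bigr)^2=P_{vu}P_{uv}\leq4 .
\]
Since $p\geq e^{-\lambda}$, this gives $q_e\leq\ln(2K\Delta)+\lambda/\kappa$. By \eqref{eq:parameters}, all values of $q_e$ lie in an interval of length $18\lambda/\kappa$. Summing its update rule over any interval of controlled steps gives
\[
\frac\sigma8\sum_t(a_u(t)-a_v(t))^2\leq\frac{18\lambda}\kappa+\frac{K\sigma}\kappa\sum_ta_u(t)a_v(t).
\]
The initial steps add nothing to the left side, so they may be included. Multiplying by $8/\lambda$ and using $8K/\kappa=\delta^2$ proves smoothness.

\paragraph{Concentration.}
When the controlled steps begin, $\psi_v=1$ and $Y_v-1\leq U_v$, so $\Ex\,\Psi\leq10n$. By \Cref{lem:step}, the final potential satisfies
\[
\Ex\,\Psi\leq10n\exp\Bigl(-\frac{N'}4\sqrt{\sigma\zeta}\Bigr)=10n\exp\Bigl(-\frac\lambda4\sqrt{\tau N'}\Bigr)\leq10\,n^{1-C_2/4}.
\]
By Markov's inequality, $\Psi<1$ with high probability. All weights are at least $1$, so every vertex then has $Y_v<2$. At the end $p=e^{-\lambda}$, and hence
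\[
U_v(N)\leq e^\lambda W_v\leq2e^{\lambda+\kappa}\leq e^{3\lambda}.
\]
If $T_v(N)-1\leq w\leq T_v(N)$, the term of $U_v(N)$ indexed by $w$ shows that
\[
\sqrt\lambda\,\Phi_{v,w}(N)\leq3\lambda+24\lambda+\lambda/2<28\lambda .
\]
If $w>T_v(N)$, then $\Phi_{v,w}(N)=0$.
\end{proof}

\end{document}
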